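# Policy refinement for general Markov decision processes by averaging the interface

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the control refinement theorem of Haesaert, Soudjani and Abate for general Markov decision processes over Polish spaces. The theorem states that, under an $\epsilon,\delta$-approximate probabilistic simulation, every strategy for the abstract model can be refined to the concrete model. Over a horizon $N$, the errors are $\epsilon$ on the outputs and $1-(1-\delta)^{N+1}$ on the probabilities. We run the two models jointly, and take as refined strategy the conditional law of the interface input given the concrete states seen so far. Three equalities show that this strategy is correct. The proof needs no factorisation of the lifted kernel, no copy of the abstract model inside the controller, and no recovery mode. In exchange, the strategy stores the whole state history.

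## 1. Introduction

Controllers for stochastic physical systems, such as the heating of a building, are often designed on a simplified model. The design is useful only if its guarantees carry over to the original model. For general Markov decision processes (gMDP), which may have uncountable state spaces, this transfer is provided by the main theorem of Haesaert, Soudjani and Abate [1, Theorem 3]. We give a simpler proof of that theorem, with the same hypotheses and constants.

The hypothesis couples the transitions of an abstract and a concrete model. An *interface* proposes a concrete input, as a function of the abstract input and of both states. The difficulty is that a controller for the concrete model observes neither the abstract state nor the abstract input.

In [1] the controller manufactures these signals. The lifted kernel is factorised, measurably in the states and the input, so that an abstract transition can be sampled after each concrete one. The controller runs a copy of the abstract closed loop, and switches to a recovery mode when the relation is lost. A second, auxiliary controller then keeps the abstract copy running, so that its law can be identified.

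Our proof rests on the observation that the missing signals can be averaged out. Transition probabilities are linear in the distribution of the input. Hence a controller that plays the *average* proposal of the interface, given the concrete states so far, produces exactly the required law of concrete paths. The coupling then serves only in the analysis, where it is run forwards as given.

Similarity relations for finite-state probabilistic models go back to [2, 3]. The relation of [1] has since been developed for temporal logic synthesis [4], networks [5] and uncertain parameters [6]. Closest to the present work is the coupling gMDP of Haesaert and Soudjani: our Theorem 1 is in substance their Proposition 1, and our contribution is the way it is proved. The refinements described in [1, 4, 6] all keep an abstract state inside the controller. Replacing hidden information by a conditional law of the action is a classical device, used by Kuhn for games [7] and by Derman and Strauch for decision processes [8, 9]. We have not seen it applied to this theorem. The closing probability estimate is the one in [1].

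Section 2 fixes the setting. Section 3 constructs the refined strategy for an arbitrary coupling, and Section 4 applies it to approximate simulation. Appendix A compares the argument with earlier ones, and Appendix B contains the complete proof.

## 2. Refinement over general Markov decision processes: problem setup

### 2.1. Preliminaries and notation

As in [1], all spaces are Polish and carry their Borel $\sigma$-algebras. A kernel $\sigma$ assigns to each point $\xi$ a probability measure, written $\sigma(\xi)$ or $\sigma(\cdot\mid\xi)$. A *coupling* of two probability measures is a measure on the product space having them as marginals. We use two textbook facts.

**(F1) Sequential sampling** [10, Proposition 7.45]. Consider an initial law and finitely many universally measurable kernels, each for the next variable given the earlier ones. There is a unique joint law under which each variable has the prescribed conditional law. Expectations of bounded universally measurable functions are the corresponding iterated integrals.

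**(F2) Conditional distributions** [11, Theorems 6.3 and 6.4]. For random variables $\xi,u$ with values in Polish spaces there is a Borel kernel $\sigma$, the *conditional law of $u$ given $\xi$*, such that for all bounded Borel $f$
$$\mathbb E\, f(\xi,u)=\mathbb E\int f(\xi,v)\,\sigma(dv\mid\xi).$$

### 2.2. gMDP models and control strategies

The definitions are those of [1], in lighter notation. Fix a horizon $N\ge0$.

**Definition 1 (gMDP).** A gMDP $\mathbf M=(\mathbb X,\pi,\mathbb T,\mathbb U,h,\mathbb Y)$ consists of a state space $\mathbb X$, an initial law $\pi$, an input space $\mathbb U$, a Borel transition kernel $\mathbb T(\cdot\mid x,u)$ on $\mathbb X$, and a Borel output map $h:\mathbb X\to\mathbb Y$. The space $\mathbb Y$ carries a Borel measurable metric $\mathbf d_{\mathbb Y}$.

For a probability measure $\mu$ on $\mathbb U$ we write
$$\mathbb T(\cdot\mid x,\mu):=\int\mathbb T(\cdot\mid x,u)\,\mu(du).$$

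**Definition 2 (Control strategy).** A control strategy $\mathbf C$ for $\mathbf M$ consists of a memory space $\mathbb Z$, an initial memory $z_0$, and universally measurable kernels $\mathbb K^t$ and $g^t$. Its execution starts from $x(0)\sim\pi$ and $z(0)=z_0$. For $t=0,\dots,N-1$ it draws, in order,
$$z(t+1)\sim\mathbb K^t(\cdot\mid z(t),x(t)),\qquad u(t)\sim g^t(\cdot\mid z(t+1)),\qquad x(t+1)\sim\mathbb T(\cdot\mid x(t),u(t)).\tag{1}$$
The resulting law is $\mathbb P_{\mathbf C\times\mathbf M}$, and the output trace is $\mathbf y:=(h(x(0)),\dots,h(x(N)))$.

A *history policy* is a sequence of Borel kernels $\sigma_t$ from $\mathbb X^{t+1}$ to $\mathbb U$, for $0\le t<N$. It is a special control strategy: take $\mathbb Z=\mathbb X^{N+1}$ with any $z_0$, let $\mathbb K^t$ write $x(t)$ in entry $t$, and let $g^t$ apply $\sigma_t$ to entries $0,\dots,t$. Under this strategy, the conditional law of $x(t+1)$ given $\xi_t=(x(0),\dots,x(t))$ is
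$$\mathbb T\big(\cdot\mid x(t),\sigma_t(\xi_t)\big).\tag{2}$$

### 2.3. Problem statement

Let $\mathbf M_i=(\mathbb X_i,\pi_i,\mathbb T_i,\mathbb U_i,h_i,\mathbb Y)$, $i=1,2$, be an abstract and a concrete model with a common output space. Given a strategy $\mathbf C_1$ for $\mathbf M_1$, we seek one strategy $\mathbf C_2$ for $\mathbf M_2$ that approximately preserves the probabilities of all output events.

## 3. Exact realisation of coupled models

### 3.1. The joint execution

An *interface* is a Borel kernel $\mathcal U$ from $\mathbb U_1\times\mathbb X_1\times\mathbb X_2$ to $\mathbb U_2$.

**Definition 3 (Coupling of two gMDP).** A coupling of $\mathbf M_1$ and $\mathbf M_2$ consists of an interface $\mathcal U$, a coupling $\mathbb W_\pi$ of $\pi_1$ and $\pi_2$, and a Borel kernel $\mathbb W$ such that, for every $s=(u_1,x_1,x_2)$,
$$\mathbb W(\cdot\mid s)\ \text{ is a coupling of }\ \mathbb T_1(\cdot\mid x_1,u_1)\ \text{ and }\ \mathbb T_2(\cdot\mid x_2,\mathcal U(s)).\tag{3}$$

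A coupling and a strategy $\mathbf C_1$ determine the following process. By (F1) it has a well-defined law, which we denote by $\mathbb P$, with expectation $\mathbb E$.

> **Algorithm 1: joint execution.**
>
> Draw $(x_1(0),x_2(0))\sim\mathbb W_\pi$ and set $z(0):=z_0$. For $t=0,\dots,N-1$:
>
> **(a)** draw $z(t+1)$ and $u_1(t)$ from $\mathbf C_1$ as in (1), and set $s_t:=(u_1(t),x_1(t),x_2(t))$;
>
> **(b)** draw $u_2(t)\sim\mathcal U(s_t)$;
>
> **(c)** draw $(x_1(t+1),x_2(t+1))\sim\mathbb W(\cdot\mid s_t)$.

The variable $u_2(t)$ only records a proposal of the interface. Step (c) does not use it, so the lifted kernel never has to be adapted to a realised concrete input.

### 3.2. Controller refinement via averaging

Put $\xi_t:=(x_2(0),\dots,x_2(t))$. Using (F2), define
$$\boxed{\ \sigma_t:=\text{the conditional law of }u_2(t)\text{ given }\xi_t\text{ under }\mathbb P.\ }\tag{4}$$
The refined strategy $\mathbf C_2$ is the history policy $(\sigma_t)_{0\le t<N}$.

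**Theorem 1 (Refined control strategy).** *Consider a coupling of $\mathbf M_1$ and $\mathbf M_2$, a control strategy $\mathbf C_1$, and the strategy $\mathbf C_2$ given by (4). For $i=1,2$, the path $(x_i(0),\dots,x_i(N))$ has the same law under $\mathbb P$ as under $\mathbb P_{\mathbf C_i\times\mathbf M_i}$.*

The proof is in Appendix B.1.

## 4. $\epsilon,\delta$-approximate simulation relations

### 4.1. Simulation via $\delta$-lifting

Let $\epsilon\ge0$ and $\delta\in[0,1]$. The next definition combines Definitions 8 and 9 of [1].

**Definition 4 ($\epsilon,\delta$-approximate probabilistic simulation).** We write $\mathbf M_1\preceq_\epsilon^\delta\mathbf M_2$ if there are a Borel relation $\mathcal R\subseteq\mathbb X_1\times\mathbb X_2$, an interface $\mathcal U$, and a Borel kernel $\mathbb W$ from $\mathbb U_1\times\mathbb X_1\times\mathbb X_2$ to $\mathbb X_1\times\mathbb X_2$, such that:

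1. $\mathbf d_{\mathbb Y}(h_1(x_1),h_2(x_2))\le\epsilon$ for all $(x_1,x_2)\in\mathcal R$;
2. for every $s=(u_1,x_1,x_2)$ with $(x_1,x_2)\in\mathcal R$, condition (3) holds and $\mathbb W(\mathcal R\mid s)\ge1-\delta$;
3. some coupling $\mathbb W_\pi$ of $\pi_1$ and $\pi_2$ satisfies $\mathbb W_\pi(\mathcal R)\ge1-\delta$.

### 4.2. Controller refinement via approximate simulation

For traces in $\mathbb Y^{N+1}$ put $\mathbf d(\mathbf y,\mathbf y'):=\max_t\mathbf d_{\mathbb Y}(y(t),y'(t))$. The expansion and the contraction of $A\subseteq\mathbb Y^{N+1}$ are
$$A_\epsilon:=\{\mathbf y:\ \mathbf d(\mathbf y,\mathbf y')\le\epsilon\text{ for some }\mathbf y'\in A\},$$
$$A_{-\epsilon}:=\{\mathbf y:\ \mathbf y'\in A\text{ whenever }\mathbf d(\mathbf y,\mathbf y')\le\epsilon\}.$$
Their measurability is discussed in Appendix A.2.

**Theorem 2 ([1, Theorem 3]).** *Let $\mathbf M_1\preceq_\epsilon^\delta\mathbf M_2$ and $\gamma:=1-(1-\delta)^{N+1}$. For every control strategy $\mathbf C_1$ there is a control strategy $\mathbf C_2$ such that, for all Borel sets $A\subseteq\mathbb Y^{N+1}$,*
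$$\mathbb P_{\mathbf C_1\times\mathbf M_1}(\mathbf y_1\in A_{-\epsilon})-\gamma\ \le\ \mathbb P_{\mathbf C_2\times\mathbf M_2}(\mathbf y_2\in A)\ \le\ \mathbb P_{\mathbf C_1\times\mathbf M_1}(\mathbf y_1\in A_{\epsilon})+\gamma .$$
*Moreover, $\mathbf C_2$ can be taken to be a history policy.*

The proof, in Appendix B.2, lets the two models move independently outside $\mathcal R$ and then applies Theorem 1. For $\epsilon=\delta=0$ the two output laws coincide, which is the exact refinement result [1, Theorem 2].

### 4.3. Example

**Example 1 (A coin with hidden bias).** Let $\mathbf M_1$ have a single input and state $(\theta,b)\in[0,1]\times\{0,1\}$. The bias $\theta$ is uniformly distributed and stays constant. The output $b$ starts at $0$ and is redrawn at each step from $\mathrm{Bernoulli}(\theta)$. Let $\mathbf M_2$ have state and input in $\{0,1\}$, with $x_2(0)=0$, dynamics $x_2(t+1)=u(t)$, and output $x_2$.

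Take the relation $b=x_2$ and the interface $\mathrm{Bernoulli}(\theta)$, and let $\mathbb W$ give both models the same new bit. Then $\mathbf M_1\preceq_0^0\mathbf M_2$. If $\xi_t$ contains $k$ ones, formula (4) gives
$$\sigma_t(\{1\}\mid\xi_t)=\mathbb E[\theta\mid\xi_t]=\frac{k+1}{t+2}.$$
The refined strategy is Pólya's urn. It reproduces the abstract output law without ever sampling $\theta$.

Memory cannot be avoided here when $N\ge3$. The histories $(0,1,1)$ and $(0,0,1)$ end in the same state, but must be followed by a one with probabilities $3/4$ and $1/2$ respectively.

## 5. Conclusions

The refinement theorem of [1] follows from running the coupled models forwards and conditioning the interface input on the concrete history. The argument yields the full existence statement, but it is not meant as a better implementation, since the conditional laws (4) may be hard to compute. The recursive controller of [1, Theorem 4], with its fixed memory space and free choice of recovery strategy, remains the natural one to use in practice.

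## Appendix A. Connections to literature and measurability issues

### A.1. Earlier arguments

The table compares the proof in [1, Sections 3.4 and 4.2, Appendix D] with ours.

| Step in [1] | Counterpart here |
|---|---|
| Factorise $\mathbb W$ by conditioning on $x_2'$, jointly measurably in $(u_1,x_1,x_2,x_2')$ | None; only the ordinary conditional law (F2) is used |
| Build a controller holding the abstract state, the abstract memory and a delayed concrete state | Formula (4) |
| Add a recovery mode and hand-over kernels, and check their universal measurability | None; $\sigma_t$ is Borel by (F2) |
| Introduce an auxiliary controller, and show that it leaves the concrete law unchanged | Take the product coupling outside $\mathcal R$ |
| Recombine the factors to identify the abstract law | Read off from Algorithm 1 |
| Bound the probability of leaving $\mathcal R$ | Unchanged |

The factor of $\mathbb W$ in the first row reappears as the *state mapping* of [6]. Theorem 3.5 of [5] adapts the theorem of [1] to models with internal inputs. For labelled Markov chains, a tight bound on the distance between trace distributions is proved in [12].

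The rules in [8, 9] condition the action on the current state (and possibly the initial one), and preserve the state–action law at each single time. Formula (4) conditions on the whole state history, and preserves the law of the state path. It does not in general preserve the joint law of states and inputs, which Theorem 2 does not require.

### A.2. Measurability

For Borel $A$, the set $A_\epsilon$ is a projection of the Borel set $\{(\mathbf y,\mathbf y'):\mathbf y'\in A,\ \mathbf d(\mathbf y,\mathbf y')\le\epsilon\}$. It is therefore analytic, and hence universally measurable [10, Sections 7.6 and 7.7]. The set $A_{-\epsilon}$ is the complement of $(A^c)_\epsilon$, so it too is universally measurable. Their probabilities are taken in the completed measures.

Borel measurability of $A$ and of $\mathbf d_{\mathbb Y}$ is used only here. The proof below applies whenever the three probabilities in Theorem 2 are defined.

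It is remarked in [1] that $\mathcal U$ and $\mathbb W$ may be merely universally measurable. Our proof covers that case without change, because (F1) allows such kernels and (F2) involves only the joint law of $(\xi_t,u_2(t))$.

## Appendix B. Proofs of the theorems

### B.1. Proof of Theorem 1

*The abstract path.* In Algorithm 1 we have $x_1(0)\sim\pi_1$. Given all earlier draws, $z(t+1)$ and $u_1(t)$ follow (1) by step (a), and $x_1(t+1)$ has law $\mathbb T_1(\cdot\mid x_1(t),u_1(t))$ by (3). None of these conditional laws involves $x_2$ or $u_2$. So $(x_1,z,u_1)$ by itself obeys (1), and by (F1) it has law $\mathbb P_{\mathbf C_1\times\mathbf M_1}$.

*The concrete path.* For $t<N$ and Borel sets $D\subseteq\mathbb X_2^{t+1}$ and $B\subseteq\mathbb X_2$,
$$
\begin{aligned}
\mathbb P\big(\xi_t\in D,\ x_2(t+1)\in B\big)
&=\mathbb E\big[\mathbf 1_D(\xi_t)\,\mathbb T_2(B\mid x_2(t),\mathcal U(s_t))\big]&&\text{by step (c) and (3)}\\
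&=\mathbb E\big[\mathbf 1_D(\xi_t)\,\mathbb T_2(B\mid x_2(t),u_2(t))\big]&&\text{by step (b)}\\
&=\mathbb E\big[\mathbf 1_D(\xi_t)\,\mathbb T_2(B\mid x_2(t),\sigma_t(\xi_t))\big]&&\text{by (4) and (F2).}
\end{aligned}
$$
Thus under $\mathbb P$ the conditional law of $x_2(t+1)$ given $\xi_t$ is the kernel (2), as it is under $\mathbb P_{\mathbf C_2\times\mathbf M_2}$. In both cases $x_2(0)\sim\pi_2$, so the two path laws agree by (F1). $\qquad\square$

### B.2. Proof of Theorem 2

Definition 4 places no condition on $\mathbb W(\cdot\mid s)$ when $(x_1,x_2)\notin\mathcal R$. For such $s$, redefine it as the product $\mathbb T_1(\cdot\mid x_1,u_1)\otimes\mathbb T_2(\cdot\mid x_2,\mathcal U(s))$. The kernel remains Borel because $\mathcal R$ is Borel, and (3) now holds everywhere. Let $\mathbb P$ and $\mathbf C_2$ be as in Theorem 1.

Let $G_t$ be the event that $(x_1(k),x_2(k))\in\mathcal R$ for all $k\le t$. Conditions 3 and 2 of Definition 4 give
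$$\mathbb P(G_0)\ge1-\delta,\qquad \mathbb P(G_{t+1})=\mathbb E\big[\mathbf 1_{G_t}\,\mathbb W(\mathcal R\mid s_t)\big]\ge(1-\delta)\,\mathbb P(G_t).$$
Hence $\mathbb P(G_N)\ge1-\gamma$. On $G_N$, condition 1 gives $\mathbf d(\mathbf y_1,\mathbf y_2)\le\epsilon$, and therefore
$$\mathbf y_1\in A_{-\epsilon}\ \Longrightarrow\ \mathbf y_2\in A\ \Longrightarrow\ \mathbf y_1\in A_\epsilon .$$
Since the complement of $G_N$ has probability at most $\gamma$,
$$\mathbb P(\mathbf y_1\in A_{-\epsilon})-\gamma\ \le\ \mathbb P(\mathbf y_2\in A)\ \le\ \mathbb P(\mathbf y_1\in A_\epsilon)+\gamma .$$
By Theorem 1, the law of $\mathbf y_i$ under $\mathbb P$ is its law under $\mathbb P_{\mathbf C_i\times\mathbf M_i}$. This proves the stated inequalities, with a strategy $\mathbf C_2$ that does not depend on $A$. $\qquad\square$
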